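\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\KM}{\pi^{\mathrm{KM}}}
\newcommand{\FKM}{\hat F_{\mathrm{KM}}}
\newcommand{\bX}{\bm X}
\newcommand{\bS}{\bm S}
\newcommand{\bt}{{\bm\theta}}

\title{How Low Can Regret Go with Censored Data?\\
A Minimax Analysis of the Data-Driven Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a newsvendor who orders on the basis of past sales, each truncated at the inventory then on hand. \citet{KM26} reduce the worst-case regret of piecewise-separable policies to a problem in $3K+1$ variables, where $K$ counts the distinct inventory levels, and they optimize over a subclass of these policies. We remove the restriction on policies. For every sample size and inventory design, the minimax regret over \emph{all} policies is the value of a game in which nature chooses at most $K+1$ numbers. It is attained by a deterministic policy that ignores stockout indicators and can strictly beat that whole subclass. We then show that the minimax regret has order $\max_z(1-z)/\sqrt{\max\{1,M(z)\}}$, uniformly over designs, where $M(z)$ counts the past inventories above $z$. The Kaplan--Meier policy always attains this order, and it attains the sharp constant as the number of uncensored samples grows. Finally, we solve the data-collection problem asymptotically: the best design needs one third of the inventory used by uncensored sampling.
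\end{abstract}

\section{Introduction}

A store that runs out of a product does not learn how much it could have sold. Its sales history is a sample of demand censored at levels that past operations have fixed. The offline newsvendor problem asks for a single order quantity based on such a history. When nothing is known about demand except an upper bound, a natural criterion is worst-case regret: the largest expected excess cost over a decision-maker who knows the demand distribution.

\citet{KM26} showed that this criterion can be evaluated exactly for a large class of policies, which they call piecewise-separable. The class contains the Kaplan--Meier policy. They also found the best member of a subclass, consisting of randomized order statistics of sales, by linear programming.

These results leave the best achievable guarantee undetermined. The lower bound they use for arbitrary policies is the minimax regret with uncensored data, which in their experiments can be less than a third of the regret of their policy. They ask whether the policy class or the censoring is responsible for this gap. Their characterization also gives no explicit rate in terms of the design. We address both matters.

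\subsection{Main Contributions}

\noindent\textbf{Exact minimax regret over all policies.}
Theorem~\ref{thm:main} gives a finite-dimensional reduction that makes no structural assumption on the policy.
\begin{quote}
\emph{The minimax regret is unchanged if demand is confined to $0$, $1$ and the past inventory levels, and only sales are observed. An optimal rule for this finite problem becomes optimal for the original one by an explicit interpolation.}
\end{quote}
In particular, stockout indicators have no minimax value. An optimal policy can be computed to any accuracy by a linear program (Proposition~\ref{prop:lp}). It can be strictly better than every policy in the order-statistic class (Proposition~\ref{prop:strict}).

\medskip
\noindent\textbf{The minimax regret in closed form, and the optimality of Kaplan--Meier.}
Theorem~\ref{thm:km} determines the minimax regret of every design up to a factor that depends only on the critical fractile. No logarithm is lost, however many inventory levels there are. The factor tends to one as the number of uncensored samples grows, and the upper bound is achieved by Kaplan--Meier. Our lower bound also answers the question of \citet[Section~5]{KM26} for the instances they tabulate (Table~\ref{tab:gap}).
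\begin{quote}
\emph{In those instances the gap is almost entirely due to censoring: their policy is within $1.4\%$ of the best possible.}
\end{quote}

\begin{table}[ht]
\centering\small
\begin{tabular}{lrrr}
\hline
Uncensored samples $m$ & $0$ & $1$ & $2$\\
\hline
Regret of their policy, at most & $0.03217$ & $0.01801$ & $0.01112$\\
Our lower bound for all policies & $0.03200$ & $0.01777$ & $0.01099$\\
Gap to the uncensored benchmark, about & $230\%$ & $85\%$ & $14\%$\\
Gap to our lower bound, at most & $0.6\%$ & $1.4\%$ & $1.2\%$\\
\hline
\end{tabular}
\caption{Critical fractile $0.8$, with $m$ samples at inventory $1$ and $50-m$ at inventory $0.8$. The first row bounds all values compatible with the rounding in Table~1 of \citet{KM26}, whose computation we have not repeated. The second row is derived in Section~\ref{sec:compare}.}
\label{tab:gap}
\end{table}

\noindent\textbf{Optimal data collection.}
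A firm that usually stocks $x$ asymptotically matches the uncensored benchmark if and only if it explores in at least a fraction $(1-x)^2$ of periods (Corollary~\ref{cor:square}). Under a large budget on total inventory, an optimal design has regret smaller by a factor $\sqrt3$ than one that buys only uncensored samples (Theorem~\ref{thm:budget}).

\subsection{Related Literature}

With uncensored demand, \citet{BM23} find a minimax policy for relative regret and show that sample average approximation has the optimal leading constant. \citet{BMM23} obtain exact worst-case regret for separable policies in a contextual model, and \citet{CM24} survey the known rates. The closest work to ours is \citet{KM26}, whose model we adopt. Their Theorem~5 solves the additive minimax problem when no sample is censored. Their Theorems~1 and~4 allow censoring but restrict the policy.

With censored demand, \citet{Huh11} and \citet{Ban20} give asymptotic guarantees, and \citet{Fan22} give sample-complexity bounds. \citet{HS24} compute the regret that remains when the distribution is known below the largest inventory, and they bound the additional sampling error up to logarithms. Our lower bound uses two-point distributions of the kind that are extremal in their analysis. \citet{Han26} and \citet{Qin26} obtain rates for multi-period problems under coverage conditions, with lower bounds on specially constructed designs, and \citet{CJQ26} allow informative censoring. These three papers treat richer models than ours. Our bounds are for one period, but they match on each individual design. We compare rates after Theorem~\ref{thm:km}.

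Several of our tools come from elsewhere. Reducing a minimax regret problem to binary data by random rounding is due to \citet{Schlag06}; see also \citet{Stoye09}. Averaging over a rounding threshold common to all coordinates is the extension of \citet{Lovasz83}. The inequality in Lemma~\ref{lem:fractional} underlies the reduction of quantile regression to classification by \citet{LOZ06}. The martingale and linear representations of the Kaplan--Meier estimator are classical \citep{Gill83,LS86}, and we prove the version we need, which is uniform over fixed designs. \citet{Ganchev09} give a finite-sample deviation bound for this estimator on integer data without i.i.d.\ censoring, but their bound grows with the number of support points.

\section{Model}\label{sec:model}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. A distribution is identified with its right-continuous CDF, and $\Phi$ is the standard normal CDF. Scalar maps act on vectors coordinate by coordinate.

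Demand has an unknown distribution $F$ on $[0,1]$. Costs are normalized so that a unit of shortage costs $q\in(0,1)$, the critical fractile, and a unit of excess costs $1-q$. The cost and the regret of an order $a\in[0,1]$ are
\[
c(a,F)=\E_{D\sim F}\big[(1-q)(a-D)_++q(D-a)_+\big],\qquad
R(a,F)=c(a,F)-\min_{a'\in[0,1]}c(a',F).
\]

A \emph{design} is a fixed vector $\bX\in[0,1]^n$ of past inventories, taking $K$ distinct values. Past demands $D_1,\dots,D_n$ are independent draws from $F$. The data $\bm I$ consist of the sales $S_i=\min\{D_i,X_i\}$ and the indicators $\delta_i=\ind\{D_i\le X_i\}$. We call sample $i$ \emph{uncensored} if $X_i=1$. A \emph{policy} $\pi$ is any measurable, possibly randomized, map from the data to $[0,1]$; it may depend on $\bX$ and $q$. We study
\[
\reg(\pi\mid\bX)=\sup_F\ \E_F\big[R(\pi(\bm I),F)\big]
\qquad\text{and}\qquad
V(\bX)=\inf_\pi\ \reg(\pi\mid\bX).
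\]

\noindent\textbf{The Kaplan--Meier policy.}
Sort the sales as $Y_1\le\dots\le Y_n$, putting those with $\delta_i=1$ first within a tie, and let $\zeta_1,\dots,\zeta_n$ be the indicators in the same order. For $z<1$, the estimator of \citet{KM58} is
\begin{equation}\label{eq:km}
\FKM(z)=1-\prod_{i:\,Y_i\le z,\ \zeta_i=1}\frac{n-i}{n-i+1}.
\end{equation}
The policy $\KM$ orders the smallest $z<1$ with $\FKM(z)\ge q$, and orders $1$ if there is none.

\section{An Exact Characterization of Minimax Regret}\label{sec:main}

We first reduce the minimax problem to a game in which both players have finitely many variables. We then write this game as a linear program and compare its solution with the policies of \citet{KM26}. All proofs are in the appendix.

\subsection{Reduction over All Policies}

Regret can be accounted for one unit of stock at a time. Let
\[
\Psi(w,p)=w\,(p-q)+(q-p)_+,\qquad w,p\in[0,1].
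\]
This is the regret from buying a fraction $w$ of a unit that goes unsold with probability $p$. The function $\Psi$ takes values in $[0,1]$, is affine in $w$, and is $1$-Lipschitz in each argument.

\begin{lemma}\label{lem:fractional}
For every $F$ and every measurable $w:[0,1)\to[0,1]$,
\[
R\Big(\int_0^1w(z)\,dz,\ F\Big)\le\int_0^1\Psi\big(w(z),F(z)\big)\,dz .
\]
Equality holds when $w(z)=\ind\{z<a\}$ for some $a\in[0,1]$.
\end{lemma}

The equality case is the integral formula used by \citet{BMM23} and \citet{KM26}. The inequality says that decisions about different units need not be consistent with each other, since ordering their total is at least as good.

\paragraph{The finite game.}
Let $0=b_0<b_1<\dots<b_J=1$ be the elements of the \emph{grid} $\mathcal B=\{0,1,X_1,\dots,X_n\}$, so that $J\le K+1$. Put $\ell_j=b_{j+1}-b_j$; sums over $j$ run from $0$ to $J-1$. Nature chooses a point of
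\[
\Theta=\{\bt\in[0,1]^J:\theta_0\le\dots\le\theta_{J-1}\},
\]
which represents the distribution $F_\bt$ on $\mathcal B$ with $F_\bt(b_j)=\theta_j$. Under $F_\bt$, the sales vector lies in the finite set $\mathcal S=\prod_{i}(\mathcal B\cap[0,X_i])$. Its coordinates are independent and, with $\theta_{-1}=0$,
\begin{equation}\label{eq:lik}
\Prob_\bt(S_i=b_j)=
\begin{cases}\theta_j-\theta_{j-1},&b_j<X_i,\\ 1-\theta_{j-1},&b_j=X_i.\end{cases}
\end{equation}
The decision-maker chooses a \emph{table} $\alpha:\mathcal S\to[0,1]$ of order quantities and pays
\[
L(\alpha,\bt)=\sum_{\bm s\in\mathcal S}\Prob_\bt(\bS=\bm s)\,R\big(\alpha(\bm s),F_\bt\big).
\]

To apply a table to arbitrary sales, we round them to the grid. For $u\in[0,1)$, define the thresholds $z_j(u)=b_j+u\ell_j$ and the map
\[
T_u(s)=\sum_j\ell_j\,\ind\{s>z_j(u)\}.
\]
Thus $T_u$ rounds $s\in[b_j,b_{j+1}]$ down to $b_j$ if $s\le z_j(u)$, and up to $b_{j+1}$ otherwise.

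\begin{definition}[Interpolated policy]
The interpolation of a table $\alpha$ is the policy
\[
\pi^\alpha(\bm I)=\int_0^1\alpha\big(T_u(\bS)\big)\,du .
\]
\end{definition}

This policy is deterministic and does not use the indicators $\delta_i$. Each coordinate of $T_u(\bS)$ changes at most once as $u$ varies, so the order is a weighted average of at most $n+1$ entries of the table. The next lemma splits its regret in the same way.

\begin{lemma}\label{lem:split}
Fix $F$, and define $\bt(u)\in\Theta$ by $\theta_j(u)=F(z_j(u))$. For every measurable $a:[0,1)\to[0,1]$,
\[
R\Big(\int_0^1a(u)\,du,\ F\Big)\le\int_0^1R\big(a(u),F_{\bt(u)}\big)\,du .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Fix any $n\ge1$, any design $\bX$ and any $q\in(0,1)$.
\begin{enumerate}
\item[(i)] Every table $\alpha$ satisfies $\reg(\pi^\alpha\mid\bX)=\max_{\bt\in\Theta}L(\alpha,\bt)$.
\item[(ii)] The minimax regret over all policies is
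\[
V(\bX)=\min_{\alpha\in[0,1]^{\mathcal S}}\ \max_{\bt\in\Theta}\ L(\alpha,\bt),
\]
and it is attained by the interpolation of any minimizing table.
\end{enumerate}
\end{theorem}

For each fixed $u$, the rounded sales are an exact sample from the finite game at $\bt(u)$. Together with Lemma~\ref{lem:split}, this gives (i). For (ii), nature places its atoms just above the grid points, as in the linear program of \citet{KM26}. The indicators then repeat what the sales already show, and any policy behaves like a table.

It matters that all observations share the same $u$. Rounding them independently would simulate the single distribution $\int F_{\bt(u)}\,du$. Its optimal cost can exceed that of $F$, so a guarantee against it does not transfer to $F$. A point mass between two grid points is an example.

Theorem~\ref{thm:main} determines the best guarantee available from the data. To evaluate a prescribed piecewise-separable policy exactly, one still uses Theorem~1 of \citet{KM26}.

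\subsection{Computing a Minimax Policy}

Let $\phi_j(\bm s)$ be the fraction of the interval $[b_j,b_{j+1}]$ that is ordered after observing $\bm s$. Consider the linear program
\begin{equation}\label{eq:lp}
\min_{t,\ \phi_0,\dots,\phi_{J-1}\in[0,1]^{\mathcal S}}\ t
\qquad\text{subject to}\qquad
\sum_j\ell_j\,\Psi\big(\E_\bt[\phi_j(\bS)],\theta_j\big)\le t\quad\text{for all }\bt\in\Theta .
\end{equation}

\begin{proposition}\label{prop:lp}
The value of \eqref{eq:lp} is $V(\bX)$. For an integer $N\ge1$, keep only the constraints with $N\bt\in\mathbb Z^J$, let $(t_N,\bm\phi)$ be optimal, and set $\alpha=\sum_j\ell_j\phi_j$. Then
\[
t_N\le V(\bX)\le\reg(\pi^\alpha\mid\bX)\le t_N+\frac{nJ+1}{N}.
\]
Both programs can be written with at most $J(n+1)^{2J}+1$ variables.
\end{proposition}

For fixed $K$, the finite program thus has size polynomial in $n$ and $N$. Unlike the program in Theorem~4 of \citet{KM26}, it certifies a lower bound for every policy. The two optimal values differ already in the smallest instance of their experiments. For $n=1$, their class (their Definition~3) consists of the policies that choose among $0$, $S_1$ and $1$ with probabilities depending on $\delta_1$.

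\begin{proposition}\label{prop:strict}
Let $n=1$ and $X_1=q=4/5$. Then $V(\bX)=4/45$, attained by ordering $\frac49+\frac{25}{36}S_1$. Every policy in the class just described has worst-case regret at least $58/615>1.06\,V(\bX)$.
\end{proposition}

\section{Sharp Performance Bounds for Every Design}\label{sec:sharp}

We now express the minimax regret through the \emph{coverage} of the design,
\[
M(z)=\#\{i:X_i>z\},\qquad z\in[0,1),
\]
which counts the sales that reveal whether demand exceeded $z$.

\subsection{Comparison with Uncensored Samples}\label{sec:compare}

Let $v(m)$ be the minimax regret with $m$ uncensored samples and no other data. By Theorem~\ref{thm:main} with $J=1$, or directly when $m=0$,
\begin{equation}\label{eq:v}
v(m)=\min_{\beta:\{0,1\}^m\to[0,1]}\ \max_{p\in[0,1]}\ \Psi(\E_p\beta,\,p),
\end{equation}
where under $\E_p$ the $m$ bits are independent and equal $0$ with probability $p$. The function $v$ is nonincreasing, and $v(0)=q(1-q)$.

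\begin{proposition}\label{prop:sandwich}
For every design,
\[
\max_{z\in[0,1)}\,(1-z)\,v(M(z))\ \le\ V(\bX)\ \le\ \int_0^1v(M(z))\,dz .
\]
\end{proposition}

For the lower bound, nature uses demands equal to $z$ or $1$. This makes all samples with $X_i\le z$ useless and leaves an uncensored problem on an interval of length $1-z$. To use the bound we need estimates of $v$. Define
\[
\sigma=\sqrt{q(1-q)},\qquad \kappa=\max_{t\ge0}\,t\,\Phi(-t)\approx0.17 .
\]
From here on, $C$ denotes a positive constant that depends only on $q$ and may change between occurrences.

\begin{lemma}\label{lem:v}
(i) For $m\ge0$ and $p\in[0,q)$, put $A=(q-p)p^m$, with $0^0=1$. Then
\[
v(m)\ge\frac{(1-q)A}{1-q+A}.
\]
(ii) For $m\ge1$, we have $\sqrt m\,v(m)\ge\max\{C^{-1},\ \kappa\sigma-Cm^{-1/2}\}$.
\end{lemma}

For $q=0.8$, the choices $p=0$, $2/5$ and $8/15$ give $v(0)\ge4/25$, $v(1)\ge4/45$ and $v(2)\ge256/4655$. Proposition~\ref{prop:sandwich} at $z=0.8$ then yields the second row of Table~\ref{tab:gap}.

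\subsection{Minimax Optimality of the Kaplan--Meier Policy}

The lower bound in Proposition~\ref{prop:sandwich} turns out to be the accurate one. Define
\[
\mu(z)=\max\{1,M(z)\},\qquad
\mu_*=\max\{1,\#\{i:X_i=1\}\},\qquad
\rho(\bX)=\max_{z\in[0,1)}\frac{1-z}{\sqrt{\mu(z)}} .
\]
Note that $\mu_*=\min_z\mu(z)$, and that the maximum defining $\rho$ is attained on the grid.

\begin{theorem}\label{thm:km}
For each $q\in(0,1)$ there is a constant $C$ such that, for every $n$ and every design $\bX$,
\[
\max\big\{C^{-1},\ \kappa\sigma-C\mu_*^{-1/2}\big\}\,\rho(\bX)
\ \le\ V(\bX)\ \le\ \reg(\KM\mid\bX)\ \le\
\big(\kappa\sigma+C\mu_*^{-1/4}\big)\,\rho(\bX).
\]
\end{theorem}

Hence both the minimax regret and the regret of Kaplan--Meier have order $\rho(\bX)$ on every design, including designs with no uncensored sample. Along any sequence of designs with $\mu_*\to\infty$, both are asymptotic to $\kappa\sigma\rho(\bX)$. The number of levels may grow, and the fraction of uncensored samples may vanish.

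The proof cannot treat each $z$ separately. Doing so gives the bound $C\int_0^1\mu(z)^{-1/2}dz$, which misses the constant and, when $M(z)=\lceil n(1-z)^2\rceil$, is too large by a factor of order $\log n$. We use instead that regret accumulates mainly where $F$ is close to $q$. Such a region carries little probability mass, so the estimator gains little variance across it. Its accuracy throughout the region is therefore governed by the coverage at the left endpoint.

For comparison, consider the instance-dependent bound of \citet{Han26}, specialized to one period and maximized over demand distributions. Up to logarithms, its leading term is $(\int_0^1dz/\mu(z))^{1/2}$. This is never below $\rho(\bX)$, because $\int_z^1dt/\mu(t)\ge(1-z)^2/\mu(z)$. With $m$ samples at inventory $1$ and a growing number at inventory $x$, the ratio of the two tends to $(1-x)^{-1/2}$, which is unbounded in $x$.

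Some exploration is needed for Kaplan--Meier to have the optimal constant. If all inventories equal $x\in(0,1)$, Proposition~\ref{prop:sandwich} gives $V(\bX)\to(1-x)q(1-q)$ as $n\to\infty$. Against a point mass just above $x$, Kaplan--Meier orders $1$ and has regret arbitrarily close to $(1-x)(1-q)$. It then loses a factor of at least $1/q$ in the limit.

\section{On the Design of Past Inventories}\label{sec:design}

Theorem~\ref{thm:km} turns questions about data collection into questions about $\rho$. We start with the order-up-to setting that \citet{KM26} study numerically.

\begin{corollary}\label{cor:square}
Suppose that $m\ge1$ samples have inventory $1$ and the other $n-m$ have inventory $x\in[0,1)$. Then
\[
\frac{V(\bX)}{v(n)}=\big(1+O(m^{-1/4})\big)\max\Big\{1,\ (1-x)\sqrt{n/m}\Big\},
\]
where the implied constant depends only on $q$. The same holds with $\reg(\KM\mid\bX)$ in place of $V(\bX)$.
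\end{corollary}

For fixed $x$ and $m\to\infty$, censoring therefore costs nothing to first order if and only if $\liminf m/n\ge(1-x)^2$. The threshold does not depend on $q$. At $x=0.8$ it is $4\%$ of periods.

Now let the firm choose both $n$ and $\bX$, subject to a budget $B$ on total inventory, and define
\[
V^*(B)=\inf\Big\{V(\bX):n\ge1,\ \bX\in[0,1]^n,\ \textstyle\sum_iX_i\le B\Big\}.
\]
For the policy that treats sales as demand, \citet{KM26} find numerically that the whole budget should go to uncensored samples. By Theorem~\ref{thm:km}, that design has minimax regret asymptotic to $\kappa\sigma/\sqrt B$. A firm that accounts for censoring can do better.

\begin{theorem}\label{thm:budget}
As $B\to\infty$,
\[
V^*(B)=(1+o(1))\,\frac{\kappa\sigma}{\sqrt{3B}} .
\]
Let $m=\lceil\sqrt B\rceil$ and $N=\lfloor3(B-m)\rfloor$. The Kaplan--Meier policy attains this asymptotic value on the design with $m$ samples at inventory $1$ and one sample at each level $1-\sqrt{i/N}$, $i\in[N-1]$.
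\end{theorem}

The reason is that the budget equals $\int_0^1M(z)\,dz$, while $\rho\le N^{-1/2}$ requires $\mu(z)\ge N(1-z)^2$. The area under this parabola is $N/3$.

\section{Conclusion}

The minimax problem for the censored newsvendor reduces exactly to a game on the grid of past inventories, with no restriction on policies. Its value is governed by the single quantity $\rho$, which also governs the regret of Kaplan--Meier and identifies the best way to collect data. We have not optimized the constant $C$ or the exponent $1/4$ in Theorem~\ref{thm:km}, so Propositions~\ref{prop:lp} and~\ref{prop:sandwich} are the appropriate tools for small samples. All our results concern fixed designs, and we leave open the case of inventories chosen in response to past sales.

\appendix

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fractional}}]
We have
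\[
c(a,F)=(1-q)\int_0^aF+q\int_a^1(1-F)=q\int_0^1(1-F)+\int_0^a(F-q).
\]
Since $F$ is nondecreasing, the minimum over $a$ of the last integral is $-\int_0^1(q-F)_+$. This proves the equality case. For general $w$, put $a=\int_0^1w$. The right side of the claim minus the left side is
\[
\int_0^1\big(w(z)-\ind\{z<a\}\big)\big(F(z)-q\big)\,dz
=\int_0^1\big(w(z)-\ind\{z<a\}\big)\big(F(z)-F(a)\big)\,dz,
\]
because the first factor integrates to zero. In the last integral, both factors are nonpositive for $z<a$ and both are nonnegative for $z\ge a$.
\end{proof}

Let $\omega_j(a)=\min\{1,(a-b_j)_+/\ell_j\}$. As $F_\bt=\theta_j$ on $[b_j,b_{j+1})$, the equality case gives
\begin{equation}\label{eq:gridregret}
R(a,F_\bt)=\sum_j\ell_j\,\Psi\big(\omega_j(a),\theta_j\big),\qquad\text{where}\quad\sum_j\ell_j\,\omega_j(a)=a .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:split}}]
Each $z\in[0,1)$ equals $z_j(u)$ for exactly one pair $(j,u)$. Define $w(z_j(u))=\omega_j(a(u))$. Changing variables on each interval and using \eqref{eq:gridregret}, we obtain
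\begin{align*}
\int_0^1w(z)\,dz&=\int_0^1\sum_j\ell_j\,\omega_j(a(u))\,du=\int_0^1a(u)\,du,\\
\int_0^1\Psi\big(w(z),F(z)\big)\,dz&=\int_0^1\sum_j\ell_j\,\Psi\big(\omega_j(a(u)),\theta_j(u)\big)\,du=\int_0^1R\big(a(u),F_{\bt(u)}\big)\,du .
\end{align*}
Lemma~\ref{lem:fractional} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By \eqref{eq:lik} and \eqref{eq:gridregret}, $L$ is continuous on the compact set $[0,1]^{\mathcal S}\times\Theta$. Hence the stated extrema exist.

\smallskip
\noindent\emph{Step 1: Regret of an interpolated policy.}
Fix $F$ and $u\in[0,1)$. The map $T_u$ is nondecreasing, takes values in $\mathcal B$, and fixes every point of $\mathcal B$. Since $X_i\in\mathcal B$,
\[
T_u(S_i)=\min\{T_u(D_i),X_i\}.
\]
For $j<J$, we have $T_u(D_i)\le b_j$ if and only if $D_i\le z_j(u)$. So the variables $T_u(D_i)$ are independent with distribution $F_{\bt(u)}$, and $T_u(\bS)$ has the law of the sales vector under $F_{\bt(u)}$. Apply Lemma~\ref{lem:split} to $a(u)=\alpha(T_u(\bS))$ and take expectations. By Tonelli's theorem,
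\[
\E_F\big[R(\pi^\alpha(\bm I),F)\big]\le\int_0^1L\big(\alpha,\bt(u)\big)\,du\le\max_{\bt\in\Theta}L(\alpha,\bt).
\]
Conversely, under $F_\bt$ all sales lie on the grid, so $\pi^\alpha(\bm I)=\alpha(\bS)$ and the expected regret is $L(\alpha,\bt)$. This proves (i), and shows that $V(\bX)\le\min_\alpha\max_\bt L(\alpha,\bt)$.

\smallskip
\noindent\emph{Step 2: No policy does better.}
Fix a policy $\pi$ and $0<\epsilon<\min_j\ell_j$. Let $D_i\sim F_\bt$ and $S_i=\min\{D_i,X_i\}$. Put $D_i^\epsilon=\min\{D_i+\epsilon,1\}$, and call its distribution $F_\bt^\epsilon$. Because $D_i$ and $X_i$ lie on the grid,
\[
\min\{D_i^\epsilon,X_i\}=\min\{S_i+\epsilon,X_i\},\qquad
\ind\{D_i^\epsilon\le X_i\}=\ind\{S_i<X_i\text{ or }X_i=1\}.
\]
The data generated by the shifted demands are therefore a function $\bm I^\epsilon(\bS)$ of $\bS$, and this function does not depend on $\bt$. Let $\alpha_\epsilon(\bm s)$ be the mean order placed by $\pi$ on the data $\bm I^\epsilon(\bm s)$.

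The cost is $1$-Lipschitz in demand, so $|R(a,F_\bt^\epsilon)-R(a,F_\bt)|\le2\epsilon$ for all $a$. Also $R(\cdot,F_\bt)$ is convex. Jensen's inequality gives, for every $\bt$,
\[
L(\alpha_\epsilon,\bt)\le\E_\bt\big[R(\pi(\bm I^\epsilon(\bS)),F_\bt)\big]
\le\E_\bt\big[R(\pi(\bm I^\epsilon(\bS)),F_\bt^\epsilon)\big]+2\epsilon
\le\reg(\pi\mid\bX)+2\epsilon .
\]
Thus $\min_\alpha\max_\bt L(\alpha,\bt)\le\reg(\pi\mid\bX)+2\epsilon$. Letting $\epsilon\downarrow0$ and taking the infimum over $\pi$ proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lp}}]
Write $\tilde L(\bm\phi,\bt)$ for the left side of the constraint in \eqref{eq:lp}. Given $\bm\phi$, apply Lemma~\ref{lem:fractional} with $w=\phi_j(\bm s)$ on $[b_j,b_{j+1})$ and average over $\bm s$. This gives
\begin{equation}\label{eq:relax}
L\Big(\sum_j\ell_j\phi_j,\ \bt\Big)\le\tilde L(\bm\phi,\bt).
\end{equation}
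Given a table $\alpha$, the choice $\phi_j=\omega_j\circ\alpha$ has $\tilde L(\bm\phi,\cdot)=L(\alpha,\cdot)$ by \eqref{eq:gridregret}. By Theorem~\ref{thm:main}, program \eqref{eq:lp} therefore attains the value $V(\bX)$. Dropping constraints gives $t_N\le V(\bX)$.

For $\bt\in\Theta$, let $\theta'_j=\lfloor N\theta_j\rfloor/N$, so that $\bt'\in\Theta$ is a retained point. Generate demands from $F_\bt$ and $F_{\bt'}$ by applying their quantile functions to the same uniform variables. Each pair of demands differs with probability at most $J/N$, so $|\E_\bt\phi_j-\E_{\bt'}\phi_j|\le nJ/N$. Since $\Psi$ is $1$-Lipschitz in each argument, $\tilde L(\bm\phi,\bt)\le t_N+(nJ+1)/N$. The bound on $\reg(\pi^\alpha\mid\bX)$ now follows from \eqref{eq:relax} and Theorem~\ref{thm:main}(i).

By \eqref{eq:lik}, $\Prob_\bt(\bS=\bm s)$ depends on $\bm s$ only through the $2J$ counts $\#\{i:s_i=b_j<X_i\}$ for $0\le j<J$ and $\#\{i:s_i=b_j=X_i\}$ for $1\le j\le J$. Averaging $\phi_j$ over vectors with equal counts leaves every $\E_\bt\phi_j$ unchanged. So each $\phi_j$ may be taken to be a function of the counts, which take at most $(n+1)^{2J}$ values.
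\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:strict}}]
\emph{Step 1: The minimax value.}
Here $\mathcal S=\{0,\frac45\}$ and $\bt=(p,p')$ with $p\le p'$. For any table,
\[
L\big(\alpha,(1,1)\big)=\tfrac15\alpha(0),\qquad
L\big(\alpha,(\tfrac25,\tfrac25)\big)\ge\tfrac4{25}\big(1-\alpha(0)\big).
\]
The larger of these is at least $\frac4{45}$. Now take $\alpha(0)=\frac49$ and $\alpha(\frac45)=1$, whose interpolation is the stated policy. By \eqref{eq:gridregret},
\[
L(\alpha,\bt)=\tfrac45\,\Psi\big(1-\tfrac49p,\ p\big)+\tfrac15\,\Psi(1-p,\ p').
\]
This is convex in $p'$, so it suffices to consider $p'\in\{p,1\}$. For $p\le\frac45$, these two choices give
\[
\tfrac59\,p\big(\tfrac45-p\big)\le\tfrac4{45}
\qquad\text{and}\qquad
\tfrac{16}{45}\,p\big(\tfrac45-p\big)+\tfrac1{25}(1-p)\le\tfrac1{25}+\tfrac{121}{2880}<\tfrac4{45}.
\]
For $p\ge\frac45$, the worse choice is $p'=1$, which gives $\frac45(1-\frac49p)(p-\frac45)+\frac1{25}(1-p)$. This expression has derivative at least $\frac13$ on $[\frac45,1]$ and equals $\frac4{45}$ at $p=1$. Theorem~\ref{thm:main} yields the first claim.

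\smallskip
\noindent\emph{Step 2: The restricted class.}
Let $\lambda_1$ and $\lambda_0$ be the probabilities of ordering $1$ when $\delta_1=1$ and when $\delta_1=0$. Let $t$ be the worst-case regret of the policy. Consider three distributions: the point mass at $0$; mass $0.4$ at $0$ and $0.6$ at $1$; and mass $0.4$ at $0$ and $0.6$ at $0.8+\epsilon$, with $\epsilon\downarrow0$. In this order, they give
\[
t\ge0.2\lambda_1,\qquad
t\ge0.16(1-\lambda_1)+0.048(1-\lambda_0),\qquad
t\ge0.128(1-\lambda_1)+0.016\lambda_1+0.024\lambda_0 .
\]
Adding these with weights $1.92$, $1$ and $2$ cancels $\lambda_0$ and $\lambda_1$, and leaves $4.92\,t\ge0.464$. Hence $t\ge58/615$.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}

We use the nonuniform Berry--Esseen inequality \citep{Bikelis66,CS01}. There is an absolute constant $C_0$ such that, for independent centered variables $\xi_i$ with $s^2=\sum_i\E\xi_i^2\in(0,\infty)$ and for all real $t$,
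\begin{equation}\label{eq:BE}
\Big|\Prob\Big(\sum_i\xi_i\le t\Big)-\Phi(t/s)\Big|\le C_0\,\frac{\sum_i\E|\xi_i|^3}{(s+|t|)^3}.
\end{equation}

\subsection{Comparison with uncensored samples}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sandwich}}]
The function $M$ is constant on each $[b_j,b_{j+1})$, so for the lower bound it suffices to take $z=b_j$. Set $\theta_k=0$ for $k<j$ and $\theta_k=p$ for $k\ge j$. Demand then equals $b_j$ with probability $p$ and $1$ otherwise. Sales with $X_i\le b_j$ are constant, so $\bS$ is a function of the $M(b_j)$ bits $\ind\{D_i=1\}$ with $X_i>b_j$. Let $\bm\phi$ be optimal in \eqref{eq:lp}, and view $\beta=\sum_{k\ge j}\ell_k\phi_k(\bS)/(1-b_j)\in[0,1]$ as a function of those bits. Dropping the nonnegative terms with $k<j$ from the constraint gives
\[
V(\bX)\ge(1-b_j)\,\Psi(\E_p\beta,p)\qquad\text{for all }p\in[0,1].
\]
The lower bound follows from \eqref{eq:v}.

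For the upper bound, let $\phi_j$ apply an optimal rule in \eqref{eq:v} to the $M(b_j)$ bits $\ind\{S_i>b_j\}$ with $X_i>b_j$. Under $F_\bt$ these bits are independent and vanish with probability $\theta_j$. Hence $\bm\phi$ is feasible in \eqref{eq:lp} with $t=\sum_j\ell_j\,v(M(b_j))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:v}}]
(i) For a rule $\beta$ in \eqref{eq:v}, put $\lambda=\beta(0,\dots,0)$. Its regret is $(1-q)\lambda$ at parameter $1$, and at least $A(1-\lambda)$ at parameter $p$. The larger of the two is at least $(1-q)A/(1-q+A)$.

(ii) Let $\tau$ attain the maximum defining $\kappa$. Put $\epsilon=\tau\sigma/\sqrt m$ and $p_\pm=q\pm\epsilon$, and suppose that $m$ is large enough that $\epsilon\le\frac12\min\{q,1-q\}$. Averaging over $p_+$ and $p_-$ in \eqref{eq:v} gives
\[
v(m)\ge\min_\beta\frac\epsilon2\big(\E_{p_+}\beta+1-\E_{p_-}\beta\big)\ge\frac\epsilon2(1-\mathrm{TV}),
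\]
where $\mathrm{TV}$ is the total variation distance between the two laws of the bits. Their likelihood ratio is monotone in the number $N$ of zeros, so $\mathrm{TV}=\sup_t[\Prob_{p_-}(N\le t)-\Prob_{p_+}(N\le t)]$.

We have $p_\pm(1-p_\pm)=\sigma^2+O(m^{-1/2})$, and $\sup_t|\Phi(\lambda t)-\Phi(t)|\le|\log\lambda|$ for $\lambda>0$. Together with \eqref{eq:BE}, these facts give, uniformly in $t$,
\[
\big|\Prob_{p_\pm}(N\le mq+t\sigma\sqrt m)-\Phi(t\mp\tau)\big|\le Cm^{-1/2}.
\]
The difference $\Phi(t+\tau)-\Phi(t-\tau)$ is largest at $t=0$, so $\mathrm{TV}\le1-2\Phi(-\tau)+Cm^{-1/2}$. Thus $\sqrt m\,v(m)\ge\kappa\sigma-Cm^{-1/2}$ for large $m$, and for all $m$ after increasing $C$. By (i), $v(m)>0$ for every $m$, so also $\inf_{m\ge1}\sqrt m\,v(m)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:km}}

\paragraph{Passing to uniform demand.}
Fix $F$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and let $D_i=F^{-1}(U_i)$, so that $D_i\le z$ if and only if $U_i\le F(z)$. Put $\chi_i=F(X_i)$ and $\nu(t)=\#\{i:\chi_i\ge t\}$. Then
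\begin{equation}\label{eq:nu}
\nu(t)\ge M(z)\qquad\text{whenever }t\le F(z).
\end{equation}
Let $\hat G$ be the function on $[0,1]$ given by formula \eqref{eq:km} for the demands $U_i$ and inventories $\chi_i$. It is nondecreasing, and $\hat G(0)=0$.

Take points $0=t_0<\dots<t_N=u$ such that no $\chi_i$ lies strictly between two consecutive ones, and define
\[
r_k=\#\{i:\chi_i\ge t_k,\ U_i>t_{k-1}\},\qquad
d_k=\#\{i:\chi_i\ge t_k,\ t_{k-1}<U_i\le t_k\}.
\]
Exactly $r_k$ of the sales $\min\{U_i,\chi_i\}$ exceed $t_{k-1}$. By the tie-breaking rule, the first $d_k$ of these are the sales in $(t_{k-1},t_k]$ with indicator $1$. Their factors in \eqref{eq:km} telescope, so
\begin{equation}\label{eq:group}
1-\hat G(u)=\prod_{k=1}^N\Big(1-\frac{d_k}{r_k}\Big),\qquad\text{with }0/0=0 .
\end{equation}

The same grouping applies to $\FKM(z)$ for $z<1$. Use the points $z_0=-1<z_1<\dots<z_N=z$, where $z_1,\dots,z_{N-1}$ are the inventory levels below $z$. A cell with $F(z_{k-1})=F(z_k)$ contains no demand and contributes the factor $1$. For any other cell, each $X_i$ is either at most $z_{k-1}$ or at least $z_k$, so $X_i\ge z_k$ if and only if $\chi_i\ge F(z_k)$. Its counts thus equal those of the cell $(F(z_{k-1}),F(z_k)]$ in \eqref{eq:group}. Consequently
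\begin{equation}\label{eq:transfer}
\FKM(z)=\hat G(F(z)),\qquad z\in[0,1).
\end{equation}

\paragraph{Normal approximation.}
Let $q_1=(1+q)/2$ and $\gamma=(1-q)/2=1-q_1$. The constants in the next lemma depend neither on $F$ nor on the design.

\begin{lemma}\label{lem:normal}
Let $0<u\le q_1$ and $1\le m\le\nu(u)$, and define
\[
s(u)^2=(1-u)^2\int_0^u\frac{dt}{(1-t)^2\,\nu(t)}\ \le\ \frac{u(1-u)}m .
\]
Then $\E(\hat G(u)-u)^2\le C/m$. Moreover, for all $g>0$, all $\eta\in(0,\frac12]$ and either sign,
\[
g\,\Prob\big(\pm(\hat G(u)-u)\ge g\big)\le g\,\Phi\Big(-\frac{(1-\eta)g}{s(u)}\Big)+\frac C{\eta m}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:normal}}]
Take a partition as in \eqref{eq:group}. Write $\bar t_k=1-t_k$, $h_k=(t_k-t_{k-1})/\bar t_{k-1}$ and $\nu_k=\nu(t_k)\ge m$. Then $\nu=\nu_k$ on $(t_{k-1},t_k]$, and $\sum_kh_k\le1/\gamma$.

\smallskip
\noindent\emph{Step 1: A martingale representation.}
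Let $\mathcal F_k$ be generated by the events $\{U_i\le t_j\}$ with $i\in[n]$ and $j\le k$. The count $r_k$ is $\mathcal F_{k-1}$-measurable and has law $\mathrm{Bin}(\nu_k,\bar t_{k-1})$. Given $\mathcal F_{k-1}$, the count $d_k$ has law $\mathrm{Bin}(r_k,h_k)$. Hence $e_k=d_k-r_kh_k$ is a martingale difference with conditional variance $r_kh_k(1-h_k)$.

Put $r_k^\dagger=1/r_k$ if $r_k>0$, and $r_k^\dagger=0$ otherwise. Since $\E r_k\ge\gamma m$, the Chernoff bound gives $\Prob(r_k\le\gamma m/2)\le\exp(-\gamma m/8)$. So any random variable $W$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:inverse}
\E\big[Wr_k^\dagger\big]\le\frac{2\,\E W}{\gamma m}+\exp(-\gamma m/8).
\end{equation}
Define $Z_0=1$ and $Z_k=Z_{k-1}(1-h_k-r_k^\dagger e_k)$. The last factor is $1-d_k/r_k$ if $r_k>0$, and $1-h_k$ otherwise, so $Z_k\in[0,1]$. Dividing the recursion by $\bar t_k=\bar t_{k-1}(1-h_k)$ and summing gives
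\begin{equation}\label{eq:mart}
\bar t_k-Z_k=\sum_{j=1}^k\frac{\bar t_k}{\bar t_j}\,Z_{j-1}\,r_j^\dagger\,e_j .
\end{equation}
The terms are orthogonal, so \eqref{eq:inverse} with $W=1$ yields
\begin{equation}\label{eq:Zvar}
\E(\bar t_k-Z_k)^2\le\sum_{j=1}^kh_j\,\E r_j^\dagger\le C/m .
\end{equation}

\smallskip
\noindent\emph{Step 2: Approximation by an independent sum.}
Let
\[
\Xi=\sum_{k=1}^N\frac{1-u}{\bar t_k\nu_k}\,e_k=\sum_{i=1}^n\xi_i,\qquad
\xi_i=\sum_{k\in[N]:\,t_k\le\chi_i}\frac{1-u}{\bar t_k\nu_k}\Big(\ind\{t_{k-1}<U_i\le t_k\}-h_k\ind\{U_i>t_{k-1}\}\Big).
\]
The $\xi_i$ are independent and centered, and $|\xi_i|\le(1+1/\gamma)/m$. As $\E e_k^2=\nu_k\bar t_kh_k$,
\[
\E\,\Xi^2=(1-u)^2\sum_{k=1}^N\frac{h_k}{\bar t_k\nu_k}
=(1-u)^2\sum_{k=1}^N\frac1{\nu_k}\Big(\frac1{\bar t_k}-\frac1{\bar t_{k-1}}\Big)=s(u)^2 .
\]
Since $e_k=0$ when $r_k=0$, identity \eqref{eq:mart} gives
\[
(1-u)-Z_N-\Xi=\sum_{k=1}^N\frac{1-u}{\bar t_k}\Big(Z_{k-1}-\frac{r_k}{\nu_k}\Big)r_k^\dagger\,e_k .
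\]
Put $W_k=(Z_{k-1}-r_k/\nu_k)^2\in[0,1]$. The variable $r_k/\nu_k$ has mean $\bar t_{k-1}$ and variance at most $1/(4m)$, so \eqref{eq:Zvar} implies $\E W_k\le C/m$. By orthogonality and \eqref{eq:inverse}, the last display has second moment at most
\[
\sum_{k=1}^Nh_k\,\E\big[W_kr_k^\dagger\big]\le C/m^2 .
\]
The counts $r_k$ are nonincreasing, so $Z_N=1-\hat G(u)$ unless $r_N=0$. That event has probability at most $\exp(-\gamma m/8)$. Therefore
\[
\hat G(u)-u=\Xi+\Delta,\qquad\text{with }\E\Delta^2\le C/m^2 .
\]
This proves the second-moment bound.

\smallskip
\noindent\emph{Step 3: Tails.}
If $\pm(\hat G(u)-u)\ge g$, then $\pm\Xi\ge(1-\eta)g$ or $|\Delta|\ge\eta g$. Apply \eqref{eq:BE} to the variables $\mp\xi_i$, using $\sum_i\E|\xi_i|^3\le Cs(u)^2/m$. The first event has probability at most $\Phi(-(1-\eta)g/s(u))+C/(mg)$. By Markov's inequality, the second has probability at most $C/(\eta mg)$.
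\end{proof}

\paragraph{Integrating over the order quantity.}
Write $\rho=\rho(\bX)$, and let $\mu(y^-)$ denote the left limit of $\mu$ at $y\in(0,1]$. For $z<y$ we have both $\mu(z)\ge\mu(y^-)$ and $\mu(z)\ge(1-z)^2/\rho^2$. Hence
\begin{equation}\label{eq:cover}
\int_0^y\frac{dz}{\mu(z)}\le\int_0^\infty\min\Big\{\frac1{\mu(y^-)},\frac{\rho^2}{w^2}\Big\}\,dw=\frac{2\rho}{\sqrt{\mu(y^-)}} .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:km}}]
Let $z$ attain the maximum defining $\rho$. Proposition~\ref{prop:sandwich} and the monotonicity of $v$ give $V(\bX)\ge(1-z)\,v(\mu(z))$. The first inequality follows from Lemma~\ref{lem:v}(ii) and $\mu(z)\ge\mu_*$. The second holds by definition. For the third, fix $F$ and $\eta\in(0,\frac12]$, and put $g(z)=|F(z)-q|$.

\smallskip
\noindent\emph{Step 1: Reduction to a Gaussian integral.}
For $z<1$, the policy orders at most $z$ if and only if $\FKM(z)\ge q$. By Lemma~\ref{lem:fractional} and \eqref{eq:transfer}, its expected regret is $\int_0^1\psi(z)\,dz$, where
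\[
\psi(z)=\begin{cases}
g(z)\,\Prob\big(\hat G(F(z))\ge q\big),&F(z)<q,\\
g(z)\,\Prob\big(\hat G(F(z))<q\big),&F(z)\ge q.
\end{cases}
\]
Let $\mathcal Z=\{z\in[0,1):M(z)\ge1,\ 0<F(z)\le q_1\}$. Define
\[
H(z)=g(z)\,\Phi\Big(-\frac{(1-\eta)g(z)}{s(F(z))}\Big)\quad\text{for }z\in\mathcal Z,
\qquad H(z)=0\quad\text{otherwise}.
\]
We claim that, for all $z\in[0,1)$,
\begin{equation}\label{eq:pointwise}
\psi(z)\le H(z)+\frac C{\eta\,\mu(z)} .
\end{equation}
On $\mathcal Z$, this is Lemma~\ref{lem:normal} with $u=F(z)$ and $m=M(z)$, which \eqref{eq:nu} permits. If $M(z)=0$, then $\psi(z)\le1=1/\mu(z)$. If $F(z)=0$, then $\psi(z)=0$. In the remaining case, $M(z)\ge1$ and $F(z)>q_1$. The monotonicity of $\hat G$ and the second-moment bound at $u=q_1$ then give $\psi(z)\le\Prob(\hat G(q_1)<q)\le C/M(z)$.

It remains to integrate $H$. Consider the set of $z\in[0,1)$ with
\begin{equation}\label{eq:y}
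q-F(z)\le\frac1{\eta\sqrt{\mu(z)}} .
\end{equation}
The left side is nonincreasing, the right side is nondecreasing, and both are right-continuous. So the set has the form $[y,1)$ for some $y\in[0,1]$. We omit Step 2 if $y=0$ and Step 3 if $y=1$.

\smallskip
\noindent\emph{Step 2: The region $z<y$.}
For $z\le z'<y$, we have $q-F(z)\ge q-F(z')>1/(\eta\sqrt{\mu(z')})$. Letting $z'\uparrow y$ gives $g(z)\ge1/(\eta\sqrt{\mu(y^-)})$. We also have $\Phi(-t)\le t^{-2}$ for $t>0$, and $s(F(z))^2\le1/(4\mu(z))$ on $\mathcal Z$. Therefore, for $z\in\mathcal Z$ with $z<y$,
\[
H(z)\le\frac{4\,s(F(z))^2}{g(z)}\le\frac{\eta\sqrt{\mu(y^-)}}{\mu(z)} .
\]
By \eqref{eq:cover}, $\int_0^yH(z)\,dz\le2\eta\rho$.

\smallskip
\noindent\emph{Step 3: The region $z\ge y$.}
Fix $z\in\mathcal Z$ with $z\ge y$, and abbreviate $s=s(F(z))$ and $g=g(z)$. Here $M(y)\ge M(z)\ge1$. Split the integral defining $s^2$ at $F(y)$ and apply \eqref{eq:nu} to each part:
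\[
s^2\le\frac{F(z)(1-F(z))}{\mu(y)}+\frac{F(z)-F(y)}{\mu(z)} .
\]
Now $F(z)(1-F(z))\le\sigma^2+g$, and \eqref{eq:y} at $y$ gives $F(z)-F(y)\le g+1/(\eta\sqrt{\mu(y)})$. Since $\mu(y)\ge\mu(z)$,
\[
s^2\le\frac{\sigma^2}{\mu(y)}+\frac1{\eta\sqrt{\mu(y)}\,\mu(z)}+\frac{2g}{\mu(z)}
\le A^2+\frac{2g}{\mu(z)},
\qquad\text{where }A=\frac\sigma{\sqrt{\mu(y)}}+\frac1{2\sigma\eta\,\mu(z)} .
\]
With $\tau=g/s$, this reads $s^2\le A^2+2\tau s/\mu(z)$, which implies $s\le A+2\tau/\mu(z)$. Consequently
\[
H(z)=s\,\tau\,\Phi\big(-(1-\eta)\tau\big)
\le\frac{\kappa A}{1-\eta}+\frac{2\tau^2\,\Phi(-\tau/2)}{\mu(z)}
\le\frac{(1+2\eta)\kappa\sigma}{\sqrt{\mu(y)}}+\frac C{\eta\,\mu(z)} .
\]
The first term on the right does not depend on $z$. Its integral over $[y,1)$ is at most $(1+2\eta)\kappa\sigma\rho$, by the definition of $\rho$.

\smallskip
\noindent\emph{Step 4: Conclusion.}
Combine \eqref{eq:pointwise} with Steps 2 and 3, and apply \eqref{eq:cover} on all of $[0,1)$, where $\mu(1^-)=\mu_*$:
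\[
\E_F\big[R(\KM(\bm I),F)\big]\le(1+2\eta)\kappa\sigma\rho+2\eta\rho+\frac{C\rho}{\eta\sqrt{\mu_*}} .
\]
Choose $\eta=\frac12\mu_*^{-1/4}$ and take the supremum over $F$.
\end{proof}

\section{Proofs for Section~\ref{sec:design}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:square}}]
This design has $\mu_*=m$ and $\rho(\bX)=\max\{n^{-1/2},(1-x)m^{-1/2}\}$. By Theorem~\ref{thm:km}, both $V(\bX)$ and $\reg(\KM\mid\bX)$ equal $(\kappa\sigma+O(m^{-1/4}))\rho(\bX)$. Applied to $n$ uncensored samples, the same theorem gives $\sqrt n\,v(n)=\kappa\sigma+O(n^{-1/4})$ and $\sqrt n\,v(n)\ge C^{-1}$. Dividing, and using $n\ge m$, proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:budget}}]
\emph{Step 1: Upper bound.}
Since $\sum_{i=1}^N\sqrt{i/N}\ge2N/3$, the stated design uses total inventory at most $m+N/3\le B$. Its coverage satisfies
\[
M(z)=m+\#\{i\ge1:i<N(1-z)^2\}\ge N(1-z)^2 .
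\]
So $\rho(\bX)\le N^{-1/2}$. Also $\mu_*=m\to\infty$ and $N/(3B)\to1$. Theorem~\ref{thm:km} gives
\[
V^*(B)\le\reg(\KM\mid\bX)\le(1+o(1))\,\kappa\sigma/\sqrt{3B}.
\]

\smallskip
\noindent\emph{Step 2: Lower bound.}
Fix $\epsilon\in(0,1)$ and let $A=\int_0^{1-\epsilon}(1-z)^2dz=(1-\epsilon^3)/3$. Any feasible design has $\int_0^1M(z)\,dz=\sum_iX_i\le B$. Hence some $z\in[0,1-\epsilon]$ satisfies $M(z)\le B(1-z)^2/A$. Put $k=\lceil B(1-z)^2/A\rceil$. Then $k\ge3B\epsilon^2$ and $k/(1-z)^2\le B/A+\epsilon^{-2}$. By Proposition~\ref{prop:sandwich}, the monotonicity of $v$ and Lemma~\ref{lem:v}(ii), for all large $B$,
\[
V(\bX)\ge(1-z)\,v(k)\ge\frac{\kappa\sigma-C(3B\epsilon^2)^{-1/2}}{\sqrt{B/A+\epsilon^{-2}}} .
\]
The right side does not depend on the design. Thus $\liminf_{B\to\infty}\sqrt B\,V^*(B)\ge\kappa\sigma\sqrt A$, and letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

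\end{document}
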